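\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{First jump approximation of a COGARCH(p,q) model:\\ exact conditions and long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the first jump approximation of a COGARCH(p,q) model converges in probability in the Skorokhod distance. The noise is any centred pure jump L\'evy process with unit variance, and the variance process satisfies the usual positivity conditions with a positive lower bound. On a fixed interval we give a necessary and sufficient condition for arbitrary grids. Under a mean stability assumption, and when the largest step is comparable to the average step, the same condition is necessary and sufficient on intervals of growing length, and we obtain the exact order of the error. For heavy tailed models with a negative Lyapunov exponent and coprime characteristic polynomials, we find the critical growth exponent of the horizon on equidistant grids.
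\end{abstract}

\section{Introduction}

\citet{KLM04} proposed the COGARCH(1,1) process, in which a single noise moves both the price and its variance. \citet{KV09} obtained it as a weak limit of GARCH series. \citet{MMS08} used the first jump approximation of \citet{SM07} to build GARCH(1,1) series that converge to it in probability in the Skorokhod distance. They derived from this a pseudo-likelihood estimator, later studied by \citet{KL13}. The approximation was carried over to L\'evy driven equations by \citet{St09} and to the asymmetric model by \citet{BKM14}. See \citet{ABZ26} for a recent related limit theorem.

The model of order $(p,q)$ is due to \citet{BCL06}. \citet[Theorem 9]{IMR15} give the convergence of its first jump approximation for compound Poisson noise, and indicate an extension to noise of finite variation. In each cell of a grid of mesh $h$, the scheme keeps the first jump larger than a threshold $m$. Like Maller et al., they fix the interval $[0,T]$ and assume $m\to0$ and $h\bar\Pi(m)^2\to0$, where $\bar\Pi$ is the tail of the L\'evy measure $\Pi$. Stelzer uses the Skorokhod topology on $[0,\infty)$, which also tests one bounded interval at a time. We know of no necessary condition in this literature. Nor do we know of a Skorokhod approximation on an interval that grows while the grid is refined, which is the natural setting for estimation.

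In this paper we settle both questions for the scheme of Iacus et al., in the cases listed below. The noise is any centred pure jump L\'evy process with unit variance, of finite or infinite variation. We assume the positivity condition (P) of Section \ref{sec:main} and a moment of the initial state. For a grid with steps $h_i$ put
\[
\delta=T\int_{|x|\le m}x^2\,\Pi(dx)+\sum_i h_i\min\{1,h_i\bar\Pi(m)\},
\]
and let $\rho$ be the Skorokhod distance on $[0,T]$ between the scheme and the model.
\begin{itemize}
\item For fixed $T$ and arbitrary grids, $\rho\to0$ in probability if and only if $\delta\to0$. On equidistant grids with $m\to0$, the exact condition is therefore $h\bar\Pi(m)\to0$.
\item Suppose the model is stable in the mean and the largest step is at most a fixed multiple of the average step. Then $\E[\rho^2\wedge1]$ has exact order $\delta\wedge1$, with constants independent of $T\ge1$. The same criterion thus holds on growing intervals.
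\item Suppose instead that $a_1\ge b_q$, so that mean stability fails, that the Lyapunov exponent is negative and that the characteristic polynomials are coprime. On equidistant grids with $\eps=\delta/T\to0$, the scheme converges on horizons $\eps^{-\gamma}$ if $\gamma<\kappa$ and fails if $\gamma>\kappa$. Here $\kappa\in(0,1]$ is a moment index of the model. We do not decide the case $\gamma=\kappa$.
\end{itemize}

Section \ref{sec:prel} collects two general tools. Section \ref{sec:main} defines the scheme and proves the first two statements (Theorem \ref{thm:main}). Section \ref{sec:heavy} proves the third (Theorem \ref{thm:heavy}).

\section{Preliminaries}\label{sec:prel}

Throughout, $L$ is a L\'evy process without Gaussian part, with $\E L_1=0$ and $\E L_1^2=1$. This is the normalization of \citet{MMS08}, and it is implicit in the use of standardized innovations. The filtration $(\F_t)$ is generated by $L$ and an independent initial state $Y_0$, with the usual augmentation. The jump measure of $L$ is $\mu$, and $S_t=\sum_{u\le t}(\Delta L_u)^2$ has compensator $t$. We set
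\[
\bar\Pi(m)=\Pi(|x|>m),\qquad \sigma^2(m)=\int_{|x|\le m}x^2\,\Pi(dx),
\]
and fix $m_0>0$ with $\lambda_0:=\bar\Pi(m_0)>0$. Vectors carry the Euclidean norm and matrices the induced norm. The positive constants $c,C$ may change from line to line. They never depend on the grid or on the threshold $m$.

\begin{defn}
The Skorokhod distance between c\`adl\`ag functions $x,y$ on $[0,T]$ is
\[
\inf_\varphi\Big\{\sup_{t\le T}\|x(t)-y(\varphi(t))\|+\sup_{t\le T}|\varphi(t)-t|\Big\},
\]
where $\varphi$ runs over the increasing homeomorphisms of $[0,T]$.
\end{defn}

\begin{lem}\label{lem:add}
Fix $\ell>0$ and let $\nu_n$ be bounded stopping times. Let $U$ be uniform on $(0,\ell)$ and let $x$ have law $\one_{|x|>m_0}\Pi(dx)/\lambda_0$, independently of each other and of $(Y_0,\mu)$. For a function $\Psi_n$ of $(Y_0,\mu)$, let $\Psi_n^+$ be its value after a jump of size $x$ is added at time $\nu_n+U$. If $\Psi_n\to0$ in probability, then so does $\Psi_n^+$. If $\Psi_n=0$ a.s., then $\Psi_n^+=0$ a.s.
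\end{lem}
\begin{proof}
Let $\mathcal N_n$ count the jumps of modulus larger than $m_0$ in $(\nu_n,\nu_n+\ell]$. It is Poisson with mean $\ell\lambda_0$. The Mecke equation \citep[Theorem 4.1]{LP17}, applied conditionally on $\F_{\nu_n}$, gives $\E[|\Psi_n^+|\wedge1]=\E[(|\Psi_n|\wedge1)\mathcal N_n]/(\ell\lambda_0)$. Now use the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{lem:anti}
Let $M$ be a purely discontinuous square integrable martingale on $[0,T]$, and let $R$ be continuous, adapted and nondecreasing, with $M_0=R_0=0$. Put $\bar r=\E R_T$. Suppose that $\E R_T^2\le2\bar r<\infty$, that $\E M_T^2\le C_1\bar r$, and that
\[
\E\sum_{t\le\zeta}\big((\Delta M_t)^2\wedge1\big)\ge c_1\E R_\zeta\quad\text{for all stopping times }\zeta\le T.
\]
Then $\E[M_T^2\wedge1]\ge c\bar r$, where $c>0$ depends only on $c_1$ and $C_1$.
\end{lem}
\begin{proof}
Let $\psi(x)=\sqrt{1+x^2}-1$ and $\zeta=\inf\{t:|M_t|>1\}$. The quantity $\psi(x+z)-\psi(x)-\psi'(x)z$ is nonnegative, and is at least $c(z^2\wedge1)$ when $|x|\le1$. Since $\psi'$ is bounded, It\^o's formula gives $\E\psi(M_T)\ge c\,\E R_{\zeta\wedge T}$. Since $\psi(M)$ is a submartingale, we also have $\E\psi(M_T)\ge\psi(1)\Pb(\zeta\le T)$. Moreover
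\[
\bar r\le\E R_{\zeta\wedge T}+\sqrt{2\bar r\,\Pb(\zeta\le T)}\le\E R_{\zeta\wedge T}+\bar r/2+\Pb(\zeta\le T).
\]
Hence $\E\psi(M_T)\ge c\bar r$. For $k\ge1$ we have $\psi(x)\le x^2\wedge|x|\le k(x^2\wedge1)+x^2/k$. Thus $k\,\E[M_T^2\wedge1]\ge(c-C_1/k)\bar r$, and it remains to take $k$ large.
\end{proof}

\section{Main Result}\label{sec:main}

Let $1\le p\le q$, $\alpha_0>0$, $\va=(a_1,\dots,a_p,0,\dots,0)^\top\in\mathbb R^q$ with $a_p\neq0$, and $\ve=(0,\dots,0,1)^\top$. Let $B$ be the companion matrix with ones on the superdiagonal and last row $(-b_q,\dots,-b_1)$. With the variance taken right continuous, the COGARCH(p,q) equations are
\begin{equation}\label{eq:model}
dG_t=\sqrt{V_{t-}}\,dL_t,\qquad V_t=\alpha_0+\va^\top Y_t,\qquad dY_t=BY_t\,dt+\ve V_{t-}\,dS_t,\qquad G_0=0.
\end{equation}
We always assume that, for some constant $\alpha_*>0$, almost surely
\begin{equation}\tag{P}
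f(t):=\va^\top e^{Bt}\ve\ge0\quad\text{and}\quad\alpha_0+\va^\top e^{Bt}Y_0\ge\alpha_*\qquad\text{for all }t\ge0.
\end{equation}
Then $V\ge\alpha_*$ \citep[Theorem 5.1]{BCL06}. By Theorem 3.3 of the same paper,
\begin{equation}\label{eq:flow}
Y_t=J_{u,t}Y_u+K_{u,t},\qquad u\le t.
\end{equation}
Here $J$ is the flow of the state equation with $\alpha_0=0$. The pairs $(J_{u,t},K_{u,t})$ are independent over disjoint intervals, and their law depends only on $t-u$. We call the model \emph{stable in the mean} if
\begin{equation}\tag{M}
\text{all eigenvalues of $B$ have negative real part, and }a_1<b_q.
\end{equation}

We now recall the scheme of \citet{IMR15}. Take a grid $0=t_0<\dots<t_N=T$ with cells $I_i=(t_{i-1},t_i]$, steps $h_i$ and mesh $h=\max h_i$. Take $0<m\le m_0$, and write $\lambda=\bar\Pi(m)\ge\lambda_0$ and $\sigma^2=\sigma^2(m)$. Let $\tau_i$ be the time of the first jump in $I_i$ of modulus larger than $m$, and let $X_i$ be its size. If there is no such jump, set $\tau_i=\infty$ and $X_i=0$. With $v_i=\E X_i$ and $\eta_i^2=\operatorname{Var}X_i$, define $\xi_i=\sqrt{h_i}\,(X_i-v_i)/\eta_i$. Starting from $\hat Y_0=Y_0$ and $\hat G_0=0$, put
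\begin{equation}\label{eq:scheme}
\hat Y_i=(I+\xi_i^2\ve\va^\top)e^{Bh_i}\hat Y_{i-1}+\alpha_0\xi_i^2\ve,\qquad
\hat V_i=\alpha_0+\va^\top\hat Y_i,\qquad
\hat G_i=\hat G_{i-1}+\hat V_{i-1}^{1/2}\xi_i.
\end{equation}
The step functions $\hat G(t),\hat V(t)$ take the values $\hat G_i,\hat V_i$ for the largest $i$ with $t_i\le t$. We denote by $\rho$ the Skorokhod distance between $(G,V)$ and $(\hat G,\hat V)$ on $[0,T]$, and set
\[
d_i=h_i\big(\sigma^2+(1\wedge\lambda h_i)\big),\qquad\delta=\sum_{i=1}^Nd_i.
\]
Note that $h_i^2\le Cd_i$ when $h_i\le1$.

Put $W_i=\alpha_0+\va^\top e^{Bh_i}\hat Y_{i-1}$, $\hat A_i=W_i\xi_i^2$ and $A_i=\int_{I_i}V_{u-}\,dS_u$. Variation of constants gives
\begin{equation}\label{eq:voc}
Y_t=e^{Bt}Y_0+\int_{(0,t]}e^{B(t-u)}\ve V_{u-}\,dS_u,\qquad
\hat Y_i=e^{Bt_i}\hat Y_0+\sum_{j\le i}e^{B(t_i-t_j)}\ve\hat A_j.
\end{equation}
By induction, (P) implies $W_i\ge\alpha_*$ and $\hat V_i\ge\alpha_*$. Following \citet{MMS08}, we move the $i$th step of the scheme to $\tau_i^\star=\tau_i\wedge t_i$. Thus $(\bar G_t,\bar Y_t)=(\hat G_i,\hat Y_i)$ for the largest $i$ with $\tau_i^\star\le t$, where $\tau_0^\star=0$.

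We need some auxiliary results. The first concerns moments.

\begin{lem}\label{lem:mom}
Let $Y_0=y$ and $\hat Y_0=\hat y$ be arbitrary vectors. The value $\alpha_0=0$ is allowed.
\begin{enumerate}
\item[(i)] For $t,T\le\ell$, with $C$ depending on $\ell$,
\[
\E\sup_{u\le t}\|Y_u-y\|\le Ct(1+\|y\|),\qquad\E\max_i\|\hat Y_i\|\le C(1+\|\hat y\|).
\]
\item[(ii)] If $s\in(0,1]$ and $\E\|J_{0,t}\|^s\to0$ as $t\to\infty$, then $\sup_t\E\|Y_t\|^s\le C(1+\|y\|^s)$.
\item[(iii)] Under (M), $\int_0^\infty f<1$ and $\E\|J_{0,t}\|\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) We use the product bounds of \citet{BCL06} and \citet{IMR15}. Gronwall's lemma gives
\[
1+\|Y_t\|\le(1+\|y\|)e^{\|B\|t}\prod_{u\le t}(1+C\Delta S_u),
\]
and the product has mean $e^{Ct}$. Inserting this in \eqref{eq:model} proves the first bound. For the second, use $1+\|\hat Y_i\|\le(1+C\xi_i^2)e^{\|B\|h_i}(1+\|\hat Y_{i-1}\|)$ and $\E\xi_i^2=h_i$.

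(ii) Choose $\ell$ with $\E\|J_{0,\ell}\|^s\le1/2$. By \eqref{eq:flow}, $\E\|Y_{t+\ell}\|^s\le\frac12\E\|Y_t\|^s+C$. Iterate and use (i).

(iii) We have $\int_0^\infty f=-\va^\top B^{-1}\ve=a_1/b_q<1$. Choose $\theta>0$ such that $\int_0^\infty e^{\theta t}f(t)\,dt<1$ and $\|e^{Bt}\|\le Ce^{-2\theta t}$. By \eqref{eq:voc} with $\alpha_0=0$, the locally bounded function $w(t)=\E|\va^\top J_{0,t}y|$ satisfies $w(t)\le|\va^\top e^{Bt}y|+(f*w)(t)$. Hence $e^{\theta t}w(t)$ is bounded. It follows that $\E\|J_{0,t}y\|\le\|e^{Bt}y\|+\int_0^t\|e^{B(t-u)}\|w(u)\,du\to0$.
\end{proof}

The next lemma treats a single cell.

\begin{lem}\label{lem:cell}
We have $v_i^2\le d_i$, $0\le h_i-\eta_i^2\le2d_i$, and
\begin{gather*}
\E\big[S_{t_i}-S_{t_{i-1}}-X_i^2\big]\le d_i,\qquad\E|\xi_i^2-X_i^2|\le5d_i,\\
\E\sup_{t\in I_i}\big|L_t-L_{t_{i-1}}-\xi_i\one_{t\ge\tau_i^\star}\big|^2\le24d_i.
\end{gather*}
If $\lambda h_i\le1$, then $h_i/\eta_i^2\ge1+(\sigma^2+\lambda h_i)/3$.
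\end{lem}
\begin{proof}
We drop the index and take the cell to be $(0,h]$. Let $\bar h=\E\tau^\star=(1-e^{-\lambda h})/\lambda$. Then $\E X^2=\bar h(1-\sigma^2)$ and $h-\bar h\le h(1\wedge\lambda h)$, so $0\le h-\E X^2\le d$. Also
\[
v^2\le(\E|X|)^2\le\Pb(X\ne0)\,\E X^2\le d.
\]
This gives $0\le h-\eta^2\le2d$, and then
\[
\E|\xi^2-X^2|\le(h-\eta^2)+2|v|\E|X|+v^2\le5d,\qquad\E(\xi-X)^2=(\sqrt h-\eta)^2+v^2\le3d.
\]

Write $L_t=\tilde L_t+X\one_{t\ge\tau^\star}-\pi_m(t\wedge\tau^\star)$, where $\pi_m=\int_{|x|>m}x\,\Pi(dx)$. Here $\tilde L$ is the compensated sum of the jumps that have modulus at most $m$ or occur after $\tau$. It is a martingale with $\E\tilde L_h^2=h-\E X^2\le d$. Since $\pi_m^2\le\lambda$, we have $\pi_m^2\E(\tau^\star)^2\le\lambda h\bar h\le d$. By Doob's inequality, the expected supremum in the statement is at most $3(4d+3d+d)$.

Finally, if $\lambda h\le1$, then $\eta^2/h\le(1-\lambda h/3)(1-\sigma^2)$. This proves the last assertion.
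\end{proof}

We pass to a bounded interval. Put
\[
\Gamma_i=\sup_{t\in I_i}\Big|G_t-G_{t_{i-1}}-\hat V_{i-1}^{1/2}\xi_i\one_{t\ge\tau_i^\star}\Big|.
\]

\begin{lem}\label{lem:block}
Let $T\le\ell$ and $h\le1$. Start the model at $y$ and the scheme at $\hat y$, with $\alpha_0=0$ allowed, and put $\Xi=\|y-\hat y\|+(1+\|y\|)(\delta+h)$. Then, with $C$ depending on $\ell$,
\[
\E\sup_{t\le T}\|Y_t-\bar Y_t\|\le C\Xi,\qquad\sum_i\E|A_i-\hat A_i|\le C(1+\|y\|)\delta+CT\Xi.
\]
If $V$ and $\hat V$ are nonnegative, then also $\sum_i\E\Gamma_i^2\le C\Xi$.
\end{lem}
\begin{proof}
Let $\mathcal E_i=\E\|Y_{t_i}-\hat Y_i\|$ and
\[
Q_i=\sup_{t\in I_i}\Big|\int_{(t_{i-1},t]}V_{u-}\,dS_u-\hat A_i\one_{t\ge\tau_i^\star}\Big|.
\]
Then $|A_i-\hat A_i|\le Q_i$ and
\[
Q_i\le\int_{I_i}|V_{u-}-V_{t_{i-1}}|\,dS_u+|V_{t_{i-1}}|\big(S_{t_i}-S_{t_{i-1}}-X_i^2+|X_i^2-\xi_i^2|\big)+|V_{t_{i-1}}-W_i|\xi_i^2.
\]
We have $|V_{t_{i-1}}-W_i|\le Ch_i\|Y_{t_{i-1}}\|+C\|Y_{t_{i-1}}-\hat Y_{i-1}\|$. The noise in $I_i$ is independent of $\F_{t_{i-1}}$, so Lemmas \ref{lem:mom}(i) and \ref{lem:cell} yield
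\begin{equation}\label{eq:Q}
\E Q_i\le C(1+\|y\|)d_i+Ch_i\mathcal E_{i-1}.
\end{equation}

For $t\in I_i$ we have $\bar Y_t=\hat Y_{i'}$ with $i'\in\{i-1,i\}$. In the first formula of \eqref{eq:voc}, replace $e^{Bt}$ by $e^{Bt_{i'}}$, and replace $e^{B(t-u)}$ by $e^{B(t_{i'}-t_j)}$ for $u\in I_j$. Each matrix changes by at most $Ch$. Comparison with the second formula gives
\[
\sup_{t\le t_k}\|Y_t-\bar Y_t\|\le C\|y-\hat y\|+Ch\Big(\|y\|+\int_{(0,T]}|V_{u-}|\,dS_u\Big)+C\sum_{j\le k}Q_j.
\]
By \eqref{eq:Q}, the expectation of the left side is at most $C\Xi+C\sum_{j\le k}h_j\mathcal E_{j-1}$. It is also at least $\mathcal E_k$. The discrete Gronwall lemma proves the first bound, and summing \eqref{eq:Q} proves the second.

For the third, write $\sqrt{V_{u-}}=(\sqrt{V_{u-}}-\hat V_{i-1}^{1/2})+\hat V_{i-1}^{1/2}$ in the integral defining $G$. Doob's inequality, the bound $(\sqrt x-\sqrt z)^2\le|x-z|$ and Lemma \ref{lem:cell} give
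\[
\E\Gamma_i^2\le8\int_{I_i}\E|V_u-\hat V_{i-1}|\,du+48d_i\E\hat V_{i-1}\le Ch_i\mathcal E_{i-1}+C(1+\|y\|+\|\hat y\|)d_i.
\]
The sum over $i$ is at most $C\Xi$, because $\delta\le2\ell$.
\end{proof}

The following bound is valid on long intervals. We allow fractional moments in view of Section \ref{sec:heavy}.

\begin{prop}\label{prop:up}
Let $s\in(0,1]$, and suppose that $\E\|Y_0\|^s<\infty$ and $\E\|J_{0,t}\|^s\to0$. There is a constant $C$ such that, for all $T\ge1$,
\[
\E[\rho^2\wedge1]\le CT^{1-s}(\delta+Th)^s.
\]
For fixed $T>0$ the bound holds without the assumption on $J$, with $C$ depending on $T$.
\end{prop}
\begin{proof}
We may assume $h\le1$. Choose $\ell\ge1$ such that $\E\|J_{0,t}\|^s\le1/4$ for $t\ge\ell$. Cut $[0,T]$ into blocks at grid points $0=u_0<\dots<u_{k^*}=T$. The blocks have lengths in $[\ell,\ell+1]$, except that the last may be shorter, so $k^*\le2T$. For fixed $T$ we use a single block instead. Put
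\[
\beta_k=h+\sum_{I_i\subset(u_{k-1},u_k]}d_i,\qquad D_k=\|Y_{u_k}-\bar Y_{u_k}\|,\qquad\Xi_k=D_{k-1}+(1+\|Y_{u_{k-1}}\|)\beta_k.
\]
By H\"older's inequality it suffices to prove $\E[\rho^2\wedge1]\le C\sum_k\beta_k^s$.

For $k<k^*$, restart the continuous model at time $u_{k-1}$ from $\bar Y_{u_{k-1}}$. At time $u_k$ it differs from $Y$ by $J_{u_{k-1},u_k}(Y_{u_{k-1}}-\bar Y_{u_{k-1}})$, and Lemma \ref{lem:block} bounds its distance from the scheme. By the conditional Jensen inequality and Lemma \ref{lem:mom}(ii),
\[
\E D_k^s\le\tfrac14\E D_{k-1}^s+C\beta_k^s\big(1+\E D_{k-1}^s\big).
\]
If $C\beta_k^s>1/4$ for some $k$, the desired bound is trivial. Otherwise we sum over $k$, using $D_0=0$, and obtain
\begin{equation}\label{eq:Xi}
\E\Big[1\wedge\sum_k\Xi_k\Big]\le\sum_k\E\Xi_k^s\le C\sum_k\beta_k^s.
\end{equation}

Take the piecewise linear time change with $\varphi(\tau_i^\star)=t_i$ for $i<N$ and $\varphi(T)=T$. It aligns every step except the last, so
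\[
\rho\le h+\sup_t|G_t-\bar G_t|+\|\va\|\sup_t\|Y_t-\bar Y_t\|+|\hat G_N-\hat G_{N-1}|+|\hat V_N-\hat V_{N-1}|.
\]
Given $Y_0$, the sequence $M_i=G_{t_i}-\hat G_i$ is a martingale with $|M_i-M_{i-1}|\le\Gamma_i$. Also $\sup|G-\bar G|\le\max|M_i|+\max\Gamma_i$.

Let $\Sigma_k$ be the supremum of $\|Y-\bar Y\|$ over block $k$, plus the sum of the $\Gamma_i^2$ over that block. For $k=k^*$ add $|\hat G_N-\hat G_{N-1}|^2+|\hat V_N-\hat V_{N-1}|$, whose conditional mean given $\F_{t_{N-1}}$ is at most $Ch(1+\|\hat Y_{N-1}\|)$. Then, by Lemmas \ref{lem:mom}(i) and \ref{lem:block},
\[
\rho^2\wedge1\le C\Big(h+\max_iM_i^2+\sum_k\Sigma_k\Big),\qquad\E[\Sigma_k\mid\F_{u_{k-1}}]\le C\Xi_k.
\]

We conclude by stopping, as in the proof of Lenglart's inequality. The indicator $\chi_k$ of $\{\Xi_1+\dots+\Xi_k\le1\}$ is $\F_{u_{k-1}}$-measurable. Multiply the increments of $M$ in block $k$ by $\chi_k$. The resulting martingale equals $M$ on $\{\chi_{k^*}=1\}$, so Doob's inequality gives
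\[
\E[\rho^2\wedge1]\le\Pb(\chi_{k^*}=0)+Ch+C\,\E\sum_k\chi_k\Xi_k\le Ch+C\,\E\Big[1\wedge\sum_k\Xi_k\Big].
\]
Now use \eqref{eq:Xi} and $h\le\beta_1^s$.
\end{proof}

We can now state the main theorem. The number $Nh/T$ is the ratio of the largest step to the average step.

\begin{thm}\label{thm:main}
Let $L$ be a pure jump L\'evy process with $\E L_1=0$ and $\E L_1^2=1$. Assume (P) and $\E\|Y_0\|<\infty$, and suppose that either
\begin{enumerate}
\item[(A)] $T$ is fixed, or
\item[(B)] (M) holds and $T\ge1$ is arbitrary.
\end{enumerate}
Then, for all grids and all thresholds $m\in(0,m_0]$,
\begin{equation}\label{eq:main}
c\,(\delta\wedge1)\le\E[\rho^2\wedge1]\le C\min\Big\{\delta+Th,\ \frac{Nh}{T}(\delta\wedge1)\Big\}.
\end{equation}
In case (B) the constants do not depend on $T$. Consequently, along a sequence of schemes indexed by $n$,
\[
\rho_n\xrightarrow{P}0\quad\Longleftrightarrow\quad
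\delta_n=T_n\sigma^2(m_n)+\sum_ih_{i,n}\big(1\wedge h_{i,n}\bar\Pi(m_n)\big)\to0.
\]
This equivalence holds for arbitrary grids in case (A), and whenever $\sup_nN_nh_n/T_n<\infty$ in case (B).
\end{thm}
\begin{proof}
The upper bound comes from Proposition \ref{prop:up}. For the lower bound we resample jumps that the scheme does not use. This is the coupling of noise approach to lower bounds, used for Brownian equations by \citet{MY23} among others.

\emph{Step 1: the upper bound.} Proposition \ref{prop:up} with $s=1$, together with Lemma \ref{lem:mom}(iii), gives the bound $C(\delta+Th)$. If $h\le1$, then $T^2/N\le\sum h_i^2\le C\delta$, so $Th\le C(Nh/T)\delta$. If $h>1$, then $\delta\ge1\wedge\lambda_0$. Since $Nh/T\ge1$, the second upper bound follows in both cases.

\emph{Step 2: resampling.} Fix $x_1>m_0$ such that $w_0=\int_{m_0<|x|\le x_1}x^2\,\Pi(dx)>0$. For a deterministic $t^*\le T$, let $\mathcal H$ be the predictable set of pairs $(t,x)$ with $t\le t^*$ such that, for $t\in I_i$,
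\[
|x|\le m\qquad\text{or}\qquad\big(\tau_i<t\le t_{i-1}+1\text{ and }m_0<|x|\le x_1\big).
\]
Put $r_t=\int x^2\one_{\mathcal H}(t,x)\,\Pi(dx)\le1$ and $R_t=\int_0^tr_u\,du$. If $t^*=T$, then
\[
\E R_T=T\sigma^2+w_0\sum_i\int_0^{h_i\wedge1}(1-e^{-\lambda u})\,du\ge c_2(\delta\wedge1)
\]
for some $c_2\in(0,1]$. Indeed, the $i$th integral is at least $ch_i(1\wedge\lambda h_i)$ if $h_i\le1$, and at least $c$ otherwise. By continuity we can choose $t^*$ so that $\bar r:=\E R_T=c_2(\delta\wedge1)$. The variable $R_T$ is a nonnegative constant plus a sum of independent variables with values in $[0,1]$. Hence $\E R_T^2\le\bar r^2+\bar r\le2\bar r$.

Let $\mu^\circ$ be an independent copy of $\mu$, enlarge the filtration by it, and put $\mu'=\one_{\mathcal H^c}\mu+\one_{\mathcal H}\mu^\circ$. This integer valued random measure has the deterministic compensator $dt\,\Pi(dx)$. It is therefore Poisson and independent of $\F_0$ \citep[Theorem II.4.8]{JS03}. Let $(G',V')$ be the model driven by $\mu'$ from $Y_0$, and let $M=G-G'$.

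The measures $\mu$ and $\mu'$ have the same $(\tau_i,X_i)$, hence the same $\hat G_N$. So $G_T-\hat G_N$ and $G'_T-\hat G_N$ have the same law. Time changes fix $T$, so $\rho\ge|G_T-\hat G_N|$. Therefore
\begin{equation}\label{eq:two}
\E[M_T^2\wedge1]\le4\,\E[\rho^2\wedge1].
\end{equation}

\emph{Step 3: the second moment of $M$.} Let $w(t)=\E|V_t-V_t'|$ and $k(t)=w(t)+2\E[r_tV_t]$. Since $V'\le V+|V-V'|$,
\[
\E\big[(1-r_t)|V_t-V_t'|+r_t(V_t+V_t')\big]\le k(t).
\]
Separate the common jumps from those in $\mathcal H$. The It\^o isometry and \eqref{eq:voc} then give
\[
\E M_T^2\le\int_0^Tk(t)\,dt,\qquad w\le f*k.
\]
Using Gronwall's lemma in case (A) and $\int f<1$ in case (B), we deduce that $\E M_T^2\le C\int_0^T\E[r_tV_t]\,dt$.

We claim that $\E[r_tV_t]\le C\,\E r_t$. In both cases Lemma \ref{lem:mom} bounds the mean of $\|Y\|$ on $[0,T]$ by $C(1+\|y\|)$ when $Y$ starts from $y$. For $t\in I_i$, the strong Markov property at $\tau_i$ and the compensation formula give
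\begin{align*}
\E[V_t;\tau_i<t]&\le C\,\E\big[(1+\|Y_{\tau_i-}\|)(1+X_i^2);\tau_i<t\big]\\
&\le C\int_{t_{i-1}}^t\E(1+\|Y_u\|)\,du\int_{|x|>m}(1+x^2)\,\Pi(dx)\le C\lambda(t-t_{i-1}).
\end{align*}
Also $\E V_t\le C$. Hence $\E[V_t;\tau_i<t]\le C(1\wedge\lambda(t-t_{i-1}))\le C\,\Pb(\tau_i<t)$. This proves the claim, and so $\E M_T^2\le C\bar r$.

\emph{Step 4: conclusion.} At an atom $(t,x)\in\mathcal H$ of $\mu$ we have $\Delta M_t=\sqrt{V_{t-}}\,x$ and $|x|\le x_1$. Since $V\ge\alpha_*$, it follows that $(\Delta M_t)^2\wedge1\ge cx^2$. By compensation, the last hypothesis of Lemma \ref{lem:anti} holds. That lemma and \eqref{eq:two} prove the lower bound in \eqref{eq:main}.

The equivalence follows from \eqref{eq:main}. In case (A) we also use $\delta\ge h(1\wedge\lambda_0h)$, which shows that $\delta_n\to0$ forces $h_n\to0$.
\end{proof}

On an equidistant grid put
\begin{equation}\label{eq:eps}
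\eps=\sigma^2(m)+h\bar\Pi(m).
\end{equation}
The criterion of Theorem \ref{thm:main} becomes $T\eps\to0$. We have $\eps\ge\int(x^2\wedge h)\,\Pi(dx)$, with equality for $m=\sqrt h$. So this one threshold is optimal, up to constants, for every L\'evy measure. Under (M), as $h\to0$, convergence on $[0,T]$ can be achieved exactly when
\[
T\int(x^2\wedge h)\,\Pi(dx)\to0.
\]
For compound Poisson noise this reads $Th\to0$. If $\bar\Pi(x)\asymp x^{-\beta}$ near zero with $0<\beta<2$, it reads $Th^{1-\beta/2}\to0$. For $\beta\ge1$ the condition $h\bar\Pi(m)^2\to0$ excludes the threshold $m=\sqrt h$.

\begin{remark}
(a) For fixed $T$, the conditions $m\to0$ and $h\bar\Pi(m)^2\to0$ imply $\delta\to0$, so we recover the convergence in \citet{IMR15}. The upper bounds use (P) only with $\alpha_*\ge0$. For fixed $T$, sufficiency needs no moment of $Y_0$, since we may condition on $Y_0$.

(b) The lower bound uses only that $\hat G_N$ is a function of $Y_0$ and the pairs $(\tau_i,X_i)$. It therefore applies to every other approximation built from these data.

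(c) These innovations cannot accommodate a Gaussian part of variance $\varsigma^2>0$. Given $Y_0$ and the jumps, $G_T-\hat G_N$ would be normal with variance at least $\varsigma^2\alpha_*T$.
\end{remark}

\section{Long Horizons for the Heavy Tailed COGARCH(p,q) Process}\label{sec:heavy}

In this section we consider $a_1\ge b_q$, which includes the analogue of the integrated GARCH model. Let $a(z)=a_1+a_2z+\dots+a_pz^{p-1}$ and $b(z)=z^q+b_1z^{q-1}+\dots+b_q$. We assume
\begin{equation}\tag{H}
a_1\ge b_q,\qquad a\text{ and }b\text{ have no common root},\qquad\E\log\|J_{0,t}\|<0\text{ for some }t>0.
\end{equation}
The last requirement says that the Lyapunov exponent is negative. It is the stationarity condition in \citet[Remark 3.4]{BCL06}. Define
\[
\kappa=\sup\{s>0:\E\|J_{0,t}\|^s\to0\text{ as }t\to\infty\}.
\]
For $t$ as in (H) and small $s>0$ we have $\E\|J_{0,t}\|^s<1$, so submultiplicativity gives $\kappa>0$. By Jensen's inequality, $\E\|J_{0,t}\|^s\to0$ for every $s\in(0,\kappa)$. Next, $\E J_{0,t}=e^{\tilde Bt}$, where $\tilde B=B+\ve\va^\top$ is the companion matrix of $b-a$. This polynomial is nonpositive at zero, so it has a root in $[0,\infty)$. Hence $\E\|J_{0,t}\|\ge1$ and $\kappa\le1$.

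For $p=q=1$, condition (H) reads $\int\log(1+a_1x^2)\,\Pi(dx)<b_1\le a_1$, and $\kappa$ is the positive solution of $\int((1+a_1x^2)^\kappa-1)\,\Pi(dx)=\kappa b_1$. This is the equation for the tail index in the theory of \citet{Ke73} and \citet{Go91}. The next two lemmas follow the mechanism of that theory, but we prove directly what we need.

\begin{lem}\label{lem:irr}
Under (H), $\Pb(z^\top J_{0,t}y\ne0)>0$ for all $t>0$ and all nonzero vectors $y,z$. Moreover there is $c_0>0$ such that, for all $y,z$,
\[
\Pb\big(|z^\top J_{0,1}y|\ge c_0\|z\|\|y\|\big)\ge c_0.
\]
\end{lem}
\begin{proof}
Suppose $z^\top J_{0,t}y=0$ a.s. By Lemma \ref{lem:add} this remains true after adding one or two jumps. A jump of size $x$ at time $u$ turns $J_{0,t}$ into $J_{u,t}(I+x^2\ve\va^\top)J_{0,u}$. Taking the second difference, we find that for almost all $0<u<w<t$,
\[
(z^\top J_{w,t}\ve)(\va^\top J_{u,w}\ve)(\va^\top J_{0,u}y)=0\quad\text{a.s.}
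\]
The factors are independent, so taking expectations gives
\[
(z^\top e^{\tilde B(t-w)}\ve)(\va^\top e^{\tilde B(w-u)}\ve)(\va^\top e^{\tilde Bu}y)=0.
\]
By analyticity one factor vanishes identically. The first two do not, since $\ve$ is a cyclic vector of $\tilde B$. If the third does, then $y$ generates a $\tilde B$-invariant subspace of $\va^\perp$, on which $\tilde B=B$. Its complexification contains an eigenvector $(1,\omega,\dots,\omega^{q-1})^\top$ of $B$. Then $a(\omega)=b(\omega)=0$, contrary to (H).

The second assertion follows because $\E[1\wedge|z^\top J_{0,1}y|]$ is continuous and positive on pairs of unit vectors.
\end{proof}

\begin{lem}\label{lem:hit}
Assume (P) and (H), and let $\zeta_H=\inf\{t:\|Y_t\|\ge H\}$. If $\gamma'>\kappa$, then $\Pb(\zeta_H\le H^{\gamma'})\to1$ as $H\to\infty$.
\end{lem}
\begin{proof}
Fix $s\in(\kappa,\gamma')$. For every $\Lambda\ge1$ there are $t$ and $x\ge\Lambda$ with $\Pb(\|J_{0,t}\|\ge x)\ge\Lambda x^{-s}$. Otherwise the family $(\|J_{0,t}\|^{s'})_t$ would be uniformly integrable for $s'\in(\kappa,s)$. As $J_{0,t}\to0$ in probability, this would contradict the definition of $\kappa$.

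We have $\|J_{0,t+1}y\|\ge\|J_{1,t+1}\|\,|z^\top J_{0,1}y|$, where $z$ is a leading unit right singular vector of $J_{1,t+1}$. Put $\omega=c_0x/2$. By independence and Lemma \ref{lem:irr},
\[
\Pb\big(\|J_{0,t+1}y\|\ge2\omega\|y\|\big)\ge c_0\Lambda x^{-s}.
\]
Take $\Lambda$ so large that $\omega\ge2$ and the right side is at least $2\omega^{-s}$. Choose $H_0\ge1$ with $\Pb(\|K_{0,t+1}\|>\omega H_0)\le\omega^{-s}$. Then, from any state of norm at least $H_0$, the norm grows by a factor $\omega$ in time $t+1$ with probability at least $\omega^{-s}$.

Choose $t'>0$ such that $\ve^\top e^{Bu}\ve\ge1/2$ on $[0,t']$. If $\|Y_u\|<H_0$, then \eqref{eq:voc} gives
\[
\ve^\top Y_{u+t'}\ge-CH_0+\tfrac12\alpha_*(S_{u+t'}-S_u).
\]
Since $S_{t'}$ is unbounded, $\|Y_{u+t'}\|\ge H_0$ with conditional probability at least $c$.

Consequently, whatever the past, a level $H\ge2$ is reached within time $C\log H$ with probability at least $cH^{-s}$. Hence
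\[
\Pb(\zeta_H>H^{\gamma'})\le(1-cH^{-s})^{\lfloor H^{\gamma'}/(C\log H)\rfloor}\to0.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:heavy}
Let $L$ be a pure jump L\'evy process with $\E L_1=0$ and $\E L_1^2=1$. Assume (P), (H) and $\E\|Y_0\|^s<\infty$ for $0<s<\kappa$. Take equidistant grids on $[0,T_n]$, $T_n\ge1$, and thresholds $m_n\in(0,m_0]$ such that $\eps_n=\sigma^2(m_n)+h_n\bar\Pi(m_n)\to0$.
\begin{enumerate}
\item[(i)] If $T_n\le\eps_n^{-\gamma}$ for some $\gamma<\kappa$, then $\rho_n\to0$ in probability.
\item[(ii)] If $T_n\ge\eps_n^{-\gamma}$ for some $\gamma>\kappa$, then $\liminf_n\E[\rho_n^2\wedge1]>0$.
\end{enumerate}
\end{thm}
\begin{proof}
We omit the index $n$. Since $\delta\le T\eps$ and $h\le\eps/\lambda_0$, Proposition \ref{prop:up} gives $\E[\rho^2\wedge1]\le CT\eps^s$ for every $s\in(0,\kappa)$. This proves (i).

For (ii), suppose that $\rho\to0$ in probability along a subsequence. We show that the state exceeds $1/\eps$ by a large factor, and that the scheme cannot follow the model from there.

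Choose $\gamma'\in(\kappa,\gamma)$ and $\gamma''\in(1,\gamma/\gamma')$, and put $H=\eps^{-\gamma''}$. Let $\nu$ be the first grid point not before $\zeta_H\wedge H^{\gamma'}$, and let $Z=1+\|Y_\nu\|$. Then $\nu\le H^{\gamma'}+h=o(T)$. By Lemma \ref{lem:hit}, and Lemma \ref{lem:mom}(i) applied at $\zeta_H$,
\begin{equation}\label{eq:Z}
\eps Z\xrightarrow{P}\infty.
\end{equation}
The noise after $\nu$ is independent of $\F_\nu$, and for bounded $r$
\begin{equation}\label{eq:lin}
V_{\nu+r}=\va^\top J_{\nu,\nu+r}Y_\nu+O_P(1).
\end{equation}
Along a further subsequence, either $h\ge c\eps$ or $h=o(\eps)$.

\emph{Step 1: the case $h\ge c\eps$.} Choose $\ell>1$ with $\Pb(\|J_{0,\ell}\|>c_0/8)\le c_0/2$. By \eqref{eq:lin}, Lemma \ref{lem:irr} and $V\ge0$, with probability at least $c_0/2-o(1)$ we have
\[
V_{\nu+1}\ge c_0\|\va\|Z/2\quad\text{and}\quad V_{\nu+\ell}\le c_0\|\va\|Z/4.
\]
Since $f(0)\ge0$, the process $V$ has no negative jumps, so it takes every value between these two levels during $[\nu+1,\nu+\ell]$. If $\rho<1$, each such value is within distance $1$ of one of the at most $(\ell+1)/h+1$ values of $\hat V$ on $[\nu,\nu+\ell+1]$. Thus $Z\le C/h\le C/\eps$ with probability bounded away from zero. This contradicts \eqref{eq:Z}.

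From now on $h=o(\eps)$.

\emph{Step 2: removing the time change.} We claim that
\begin{equation}\label{eq:Psi}
\Psi:=\int_0^2\one\{|V_{\nu+r}-\hat V(\nu+r)|>1\}\,dr\xrightarrow{P}0.
\end{equation}
Add a jump $x$ at $u=\nu+U$ as in Lemma \ref{lem:add}, with $U$ uniform on $(0,2)$, and fix a small $\theta>0$. By that lemma and Chebyshev's inequality, the following all hold with probability at least $1-C\theta-o(1)$:
\[
\rho^+<\theta,\qquad U>\theta+h,\qquad|\xi_j|<m_0/2\ \text{ whenever }|t_j-u|\le\theta.
\]
Here the $\xi_j$ are the innovations before the jump is added. On this event let $\varphi$ be a time change that witnesses $\rho^+<\theta$.

The process $G^+$ jumps by $\sqrt{V_u}\,x$ at $u$. If $2\theta<\sqrt{\alpha_*}\,m_0$, then $\hat G^+$ must jump at $\varphi(u)$. So $\varphi(u)$ is a grid point $t_j$, and
\[
|\hat V^+_{j-1}-V_u|\le\theta,\qquad|\xi_j^+|\ge\frac{\sqrt{V_u}\,m_0-2\theta}{\sqrt{V_u+\theta}}\ge\frac{m_0}2.
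\]
The last inequality holds for small $\theta$ because $V_u\ge\alpha_*$. Only the innovation of the cell containing $u$ has been changed, so $u\in I_j$ and $\hat V^+_{j-1}=\hat V(u)$ a.s. Hence $|V_u-\hat V(u)|\le\theta$. This shows $\E\Psi\le C\theta+o(1)$, and \eqref{eq:Psi} follows.

\emph{Step 3: the response to one jump.} Fix a new small $\theta\in(0,1)$. Now let $U$ be uniform on $(0,1)$, and let $\Theta$ be independent and uniform on $(\theta/2,\theta)$. Put $u=\nu+U$ and $t=u+\Theta$, and add a jump $x$ at $u$. By \eqref{eq:Psi} and Lemma \ref{lem:add}, both $\Psi$ and $\Psi^+$ tend to zero in probability. Since $U$ and $\Theta$ have bounded densities,
\begin{equation}\label{eq:three}
V_{u+h}-\hat V(u+h),\quad V_t-\hat V(t)\quad\text{and}\quad V_t^+-\hat V^+(t)\quad\text{are }O_P(1).
\end{equation}

Let $u\in I_i$ and $t\in[t_k,t_{k+1})$. Let $F$ and $\hat F$ be the variances at time $t_k$ of the model and of the scheme, when both start from $\ve$ at time $t_i$ and $\alpha_0$ is replaced by $0$. By Lemma \ref{lem:mom}(i), $F$ and $\hat F$ are $O_P(1)$, and $\va^\top J_{u,t}\ve=F+O_P(h)$.

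Write $v=v_i$ and $g=h/\eta_i^2$, which do not depend on $i$. Lemma \ref{lem:cell} gives
\[
|v|\le\sqrt{h\eps}=o(\eps),\qquad g\ge1+\eps/3,\qquad g\to1.
\]
With probability tending to one, $X_i=0$ before the jump is added. In that case
\[
V_t^+-V_t=x^2V_u\,\va^\top J_{u,t}\ve,\qquad\hat V^+(t)-\hat V(t)=g(x^2-2xv)W_i\hat F,
\]
and $\hat V(u+h)=W_i(1+f(0)gv^2)$.

By Lemma \ref{lem:mom}(i), $V_u=O_P(Z)$ and $V_{u+h}=V_u+O_P(hZ)$. With \eqref{eq:three} and \eqref{eq:Z} this gives
\[
W_i=V_u+O_P(1+hZ)=V_u+o_P(\eps Z).
\]
By \eqref{eq:three}, the two responses to the added jump differ by $O_P(1)$. Dividing their difference by $x^2\ge m_0^2$, we obtain
\begin{equation}\label{eq:key}
V_u(g\hat F-F)=o_P(\eps Z).
\end{equation}

\emph{Step 4: the two responses cannot agree.} The function $f$ is analytic, nonnegative and not identically zero. So there is $c_3>0$ such that, for all small $\theta$,
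\[
f_\theta:=\min_{[\theta/3,\theta]}f\ge c_3\max_{[0,\theta]}f>0.
\]
For large $n$ we have $t_k-t_i\in[\theta/3,\theta]$, and \eqref{eq:voc} gives $\hat F\ge f(t_k-t_i)\ge f_\theta$.

Condition on $U$, $\Theta$ and $\F_{t_i}$. Apply the second bound of Lemma \ref{lem:block} on $[t_i,t_k]$, with $y=\hat y=\ve$ and $\alpha_0=0$. On this interval $\delta\le\theta\eps$ and $\Xi\le C\eps$, so $\sum_j\E|A_j-\hat A_j|\le C\theta\eps$. By \eqref{eq:voc},
\[
\E|F-\hat F|\le Ch+\max_{[0,\theta]}f\cdot\sum_j\E|A_j-\hat A_j|\le Ch+C\theta\eps f_\theta,
\]
with $C$ independent of $\theta$. Take $\theta$ small enough and recall that $h=o(\eps)$. For large $n$, Markov's inequality gives $|F-\hat F|\le\eps f_\theta/6$ with conditional probability at least $1/2$. On that event
\[
g\hat F-F=(g-1)\hat F+(\hat F-F)\ge\eps f_\theta/6.
\]

The ratio $V_u/Z$ is determined by the variables on which we conditioned. Therefore \eqref{eq:key} forces $V_u/Z\to0$ in probability. On the other hand, by Lemma \ref{lem:irr} and compactness, $\E[1\wedge|\va^\top J_{0,U}y|]$ is bounded away from zero on the unit sphere. Together with \eqref{eq:lin} and \eqref{eq:Z}, this shows that $V_u/Z$ does not tend to zero in probability. This contradiction proves (ii).
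\end{proof}

For example, let $m=\sqrt h$ and $\bar\Pi(x)\asymp x^{-\beta}$ near zero, where $0\le\beta<2$. The critical exponent for horizons $T=h^{-\gamma}$ is $1-\beta/2$ under (M), and $\kappa(1-\beta/2)$ under (H). For compound Poisson noise these exponents are $1$ and $\kappa$.

\begin{thebibliography}{99}

\bibitem[Augustyniak et~al.(2026)]{ABZ26}
M. Augustyniak, A. Badescu and Z. Zhang. Polynomial-preserving processes and volatility modelling in discrete time. arXiv:2611.10928, 2026.

\bibitem[Behme et~al.(2014)]{BKM14}
A. Behme, C. Kl\"uppelberg and K. Mayr. Asymmetric COGARCH processes. \emph{J. Appl. Probab.}, 51A:161--173, 2014.

\bibitem[Brockwell et~al.(2006)]{BCL06}
P. Brockwell, E. Chadraa and A. Lindner. Continuous-time GARCH processes. \emph{Ann. Appl. Probab.}, 16:790--826, 2006.

\bibitem[Goldie(1991)]{Go91}
C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.}, 1:126--166, 1991.

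\bibitem[Iacus et~al.(2015)]{IMR15}
S. M. Iacus, L. Mercuri and E. Rroji. Discrete time approximation of a COGARCH(p,q) model and its estimation. arXiv:1511.00253, 2015. Journal version: \emph{J. Time Ser. Anal.}, 39:787--809, 2018. Statements are quoted from the preprint.

\bibitem[Jacod and Shiryaev(2003)]{JS03}
J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Second edition, Springer, 2003.

\bibitem[Kallsen and Vesenmayer(2009)]{KV09}
J. Kallsen and B. Vesenmayer. COGARCH as a continuous-time limit of GARCH(1,1). \emph{Stochastic Process. Appl.}, 119:74--98, 2009.

\bibitem[Kesten(1973)]{Ke73}
H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131:207--248, 1973.

\bibitem[Kim and Lee(2013)]{KL13}
M. Kim and S. Lee. On the maximum likelihood estimator for irregularly observed time series data from COGARCH(1,1) models. \emph{REVSTAT}, 11:135--168, 2013.

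\bibitem[Kl\"uppelberg et~al.(2004)]{KLM04}
C. Kl\"uppelberg, A. Lindner and R. Maller. A continuous-time GARCH process driven by a L\'evy process: stationarity and second-order behaviour. \emph{J. Appl. Probab.}, 41:601--622, 2004.

\bibitem[Last and Penrose(2017)]{LP17}
G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Maller et~al.(2008)]{MMS08}
R. A. Maller, G. M\"uller and A. Szimayer. GARCH modelling in continuous time for irregularly spaced time series data. \emph{Bernoulli}, 14:519--542, 2008.

\bibitem[M\"uller-Gronbach and Yaroslavtseva(2023)]{MY23}
T. M\"uller-Gronbach and L. Yaroslavtseva. Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. \emph{Ann. Appl. Probab.}, 33, 2023.

\bibitem[Stelzer(2009)]{St09}
R. Stelzer. First jump approximation of a L\'evy-driven SDE and an application to multivariate ECOGARCH processes. \emph{Stochastic Process. Appl.}, 119:1932--1951, 2009.

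\bibitem[Szimayer and Maller(2007)]{SM07}
A. Szimayer and R. A. Maller. Finite approximation schemes for L\'evy processes, and their application to optimal stopping problems. \emph{Stochastic Process. Appl.}, 117:1422--1447, 2007.

\end{thebibliography}
\end{document}
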